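# Optimal Compression of Tropical Zonotopes in the Hausdorff Distance of their Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Misiakos et al. (2022) bound the error between two ReLU networks with one hidden layer by the Hausdorff distance between the *vertex sets* of their tropical zonotopes. We ask how small this distance can be made when the approximating zonotope has only $K$ generators. For input dimension $d$ fixed and generators of total length one, we prove that the optimal worst-case error has order exactly $K^{-1/2-1/(2d)}$. Uniformly over all dimensions it still tends to zero, with order exactly $1/\sqrt{\log K}$, and this slow rate already occurs at $d=K^{1+\gamma}$ for every $\gamma>0$. Thus preserving the vertices of a zonotope within $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-2}))$ generators, while preserving the convex body takes $O(\varepsilon^{-2})$.

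## 1 Introduction

Tropical geometry represents each output of a ReLU network with one hidden layer by two zonotopes whose generators are the neurons (Zhang et al., 2018; Charisopoulos & Maragos, 2018). Misiakos et al. (2022) used this to turn structured compression into a geometric problem: find a zonotope with few generators whose vertex set is close to that of a given zonotope. Fotopoulos et al. (2024) observed that the ordinary Hausdorff distance of the convex bodies gives a tighter error bound, and Vossos & Maragos (2026) also work with that distance. To our knowledge, the best achievable vertex distance has not been studied.

Approximation of the convex body is well understood. In $\mathbb R^{d+1}$ with $d$ fixed, the optimal error with $K$ generators has order $K^{-1/2-3/(2d)}$. The lower bound is due to Bourgain et al. (1989), and the upper bound to Matoušek (1996) and Siegel (2023). In high dimension, Reis & Rothvoss (2026) achieve relative error $\varepsilon$ with $O(d/\varepsilon^2)$ generators. For additive error, random sampling and the Rademacher contraction principle give $O(K^{-1/2})$ in every dimension.

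These results do not settle the vertex problem. Two nearly equal bodies can have very different vertices, just as two nearly equal networks can have very different linear pieces.

**Contributions** We determine the optimal vertex error in the two main regimes.

- In fixed dimension we prove matching bounds of order $K^{-1/2-1/(2d)}$, with no logarithmic gap. The upper bound follows known discrepancy methods. The lower bound is new and holds against arbitrary approximating zonotopes.
- We give a compression procedure with error $O(1/\sqrt{\log K})$ in every dimension.
- We prove that this rate is optimal once $d\ge K^{1+\gamma}$. The main tool realizes a union of vertex sets as an approximate slice of a single vertex set.

## 2 Background on Tropical Zonotopes

**Zonotopes** A zonotope of *order* at most $n$ is a set $P=\mathbf c+\sum_{i=1}^n[\mathbf 0,\mathbf g_i]\subset\mathbb R^{d+1}$. Its *mass* is $\sum_i\|\mathbf g_i\|$, with the Euclidean norm. The network output
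$$\sum_i c_i\max(\mathbf a_i^T\mathbf x+b_i,0)$$
is a difference $p-q$ of tropical polynomials. Their extended Newton polytopes are the zonotopes $P,Q$ with $\mathbf c=\mathbf 0$ and generators $|c_i|(\mathbf a_i,b_i)$, for $c_i>0$ and $c_i<0$ respectively.

**Vertices** A direction $\mathbf u$ is *generic* if it is orthogonal to no nonzero generator of the zonotopes under discussion. It exposes the vertex
$$\mathbf z_P(\mathbf u)=\mathbf c+\sum_i\mathbf g_i\,\mathbb 1[\langle\mathbf g_i,\mathbf u\rangle>0].$$
The vertex set $\mathcal V_P$ is the range of this map. It lists the linear pieces of the support function $h_P(\mathbf u)=\max_{\mathbf z\in P}\langle\mathbf z,\mathbf u\rangle$, and $p(\mathbf x)=h_P(\mathbf x,1)$.

**Hausdorff distances** Write $d_H$ for the Hausdorff distance of compact sets, and put $\mathcal H(P,\tilde P)=d_H(\mathcal V_P,\mathcal V_{\tilde P})$. Then
$$\max_{\|\mathbf u\|=1}|h_P(\mathbf u)-h_{\tilde P}(\mathbf u)|=d_H(P,\tilde P)\le\mathcal H(P,\tilde P)\le\sup_{\mathbf u\text{ generic}}\|\mathbf z_P(\mathbf u)-\mathbf z_{\tilde P}(\mathbf u)\|.\tag{1}$$
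The theorem of Misiakos et al. (2022) bounds the error between two single-output networks on the ball of radius $r$ by
$$\sqrt{r^2+1}\,\big(\mathcal H(P,\tilde P)+\mathcal H(Q,\tilde Q)\big).\tag{2}$$

## 3 Approximation of Vertex Sets

We study the optimal worst-case error
$$E_d(K)=\sup_{\operatorname{mass}(P)\le1}\ \inf_{\operatorname{order}(\tilde P)\le K}\mathcal H(P,\tilde P),\qquad P,\tilde P\subset\mathbb R^{d+1}.$$
The generators, mass and position of $\tilde P$ are unrestricted. Throughout, $s=\frac12+\frac1{2d}$.

**Theorem 1.** *For every $d\ge1$ there are $c_d,C_d>0$ such that, for all $K\ge1$,*
$$c_dK^{-s}\le E_d(K)\le C_dK^{-s}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $K\ge2$,*
$$E_d(K)\le C\min\left\{\sqrt{d/K},\ \frac1{\sqrt{\log K}}\right\}.$$
*For every $\gamma>0$ there are $c_\gamma,K_\gamma>0$ such that*
$$E_d(K)\ge\frac{c_\gamma}{\sqrt{\log K}}\qquad\text{whenever }K\ge K_\gamma\text{ and }d\ge K^{1+\gamma}.$$

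Theorem 2 locates a threshold near $d=K$. The error is polynomially small for $d\le K^{1-\gamma}$ and only logarithmically small for $d\ge K^{1+\gamma}$. The following consequences are immediate.

**Corollary 1.** *The least $K$ with $E_d(K)\le\varepsilon$ for all $d$ is $\exp(\Theta(\varepsilon^{-2}))$ as $\varepsilon\to0$. For $0<\gamma<1$ and large $d$, some zonotope of mass one in $\mathbb R^{d+1}$ needs more than $d^{1-\gamma}$ generators to reach vertex error $c_\gamma/\sqrt{\log d}$, although $O_\gamma(\log d)$ generators reach that error in $d_H$.*

So certifying an accuracy through (2) can require exponentially more neurons than attaining it. In fixed dimension, the worst-case vertex error exceeds the worst-case error in $d_H$ by a factor of order exactly $K^{1/d}$.

**Remark 1.** The Euclidean ball gives the lower bound for $d_H$, but it cannot give Theorem 1 when $d\ge2$. Take an optimal approximant of the ball, cut its generators into pieces of length $O(1/K)$, and perturb them into general position. All facets then have diameter $O(1/K)$. The vertex set is therefore within $O(K^{-1}+K^{-1/2-3/(2d)})=o(K^{-s})$ of the sphere.

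## 4 Zonotope Compression Algorithms

This section gives the upper bounds. Every construction preserves the condition $\mathbf c=\mathbf 0$, so applying it to $P$ and $Q$ produces a network with at most $2K$ neurons. Proofs are in the appendix.

### 4.1 Fixed dimension

**Reweighting** By (1) it suffices to approximate $\mathbf z_P=\nabla h_P$ uniformly. Siegel (2023), building on Matoušek (1996), obtained the rate $K^{-s}$ for network gradients on a bounded input domain. We need all directions $\mathbf u$, so we include a short proof by their method.

**Proposition 1.** *Let $P$ have mass at most one. Rescaling its generators by nonnegative factors, at most $K$ of them nonzero, gives a zonotope $\tilde P$ with $\sup_{\mathbf u}\|\mathbf z_P(\mathbf u)-\mathbf z_{\tilde P}(\mathbf u)\|\le C_dK^{-s}$.*

### 4.2 Arbitrary dimension

**Sampling** For a probability measure $\mu$ on the unit sphere of $\mathbb R^D$, put $\mathbf z_\mu(\mathbf u)=\int\theta\,\mathbb 1[\langle\theta,\mathbf u\rangle>0]\,d\mu(\theta)$.

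**Proposition 2.** *If $\mu_K$ is the empirical measure of $K$ independent samples from $\mu$, then $\mathbb E\sup_{\mathbf u}\|\mathbf z_\mu(\mathbf u)-\mathbf z_{\mu_K}(\mathbf u)\|\le C\sqrt{D/K}$.*

For a zonotope of mass one, give the direction of $\mathbf g_i$ probability $\|\mathbf g_i\|$ and use the samples, divided by $K$, as generators. Smaller masses are handled by scaling. This proves the bound $C\sqrt{d/K}$.

**Projection** To remove the dependence on $d$, we first project onto a subspace containing representative vertices together with directions that expose them.

---

**Algorithm 1:** Project and Sample

1. Choose a maximal $\varepsilon$-separated set $\mathcal N\subset\mathcal V_P$.
2. For each $\mathbf z\in\mathcal N$, choose a direction $\mathbf u_{\mathbf z}$ exposing it.
3. Project $P$ orthogonally onto $W=\operatorname{span}\{\mathbf z,\mathbf u_{\mathbf z}:\mathbf z\in\mathcal N\}$.
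4. Sample $K$ generators from the projected zonotope as above.

---

**Proposition 3.** *Let $P$ have mass at most one. With $\varepsilon=C'/\sqrt{\log K}$ for a suitable absolute constant $C'$, Algorithm 1 has expected vertex error at most $C/\sqrt{\log K}$.*

## 5 Zonotopes that Resist Compression

### 5.1 Fixed dimension

**Labelled vertices** A vertex set does not record which direction exposes each vertex. Lower bounds for approximating gradients therefore do not transfer to $\mathcal H$.

We add a grid of about $M$ generators to a random zonotope, so that the vertices fall into separated clusters labelled by grid boxes. An approximant can move between clusters only along long generators, and it has only $O(M)$ of those. The missing information about exposing directions then costs $O(M\log M)$ bits, which is negligible when $d\ge2$.

**Proposition 4.** *For all $d,K\ge1$ we have $E_d(K)\ge c_dK^{-s}$.*

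Propositions 1 and 4 give Theorem 1.

### 5.2 High dimension

**Projected vertex sets** Let $w=(\mathbf w_1,\dots,\mathbf w_n)$ be vectors in $\mathbb R^m$. Let $L\subset\mathbb R^n$ be a linear subspace contained in no coordinate hyperplane. Define
$$S(w,L)=\Big\{\sum_i\operatorname{sgn}(y_i)\mathbf w_i:\ \mathbf y\in L,\ y_i\ne0\text{ for all }i\Big\}.$$
Every linear image of the vertex set of $\sum_i[-\mathbf g_i,\mathbf g_i]$ has this form, with $L=\{(\langle\mathbf g_i,\mathbf u\rangle)_i\}$. The next result takes unions of such sets at a cost in dimension, while the mass stays bounded.

**Proposition 5.** *Let $\sum_i\|\mathbf w_i\|\le1$, $S=\bigcup_{\tau=1}^TS(w,L_\tau)$, $q=1+\sum_\tau\dim L_\tau$ and $\kappa>0$. There is an origin-symmetric zonotope $P_S\subset\mathbb R^m\times\mathbb R\times\mathbb R^q$ of mass at most $15$ such that:*

*(a) every vertex $(\mathbf z,z_0,\mathbf z')$ satisfies $\operatorname{dist}(\mathbf z,S)\le16(|z_0+\frac32|+\kappa)$;*

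*(b) every point of $S\times\{-\frac32\}\times\{\mathbf 0\}$ is within $\kappa$ of a vertex.*

The coordinate $z_0$ counts satisfied linear inequalities. Enforcing discrete choices by such counts is familiar from hardness proofs for maximum feasible subsystems (Amaldi & Kann, 1995). The random-subset test we use is in the spirit of dictatorship tests from probabilistically checkable proofs.

**Repeated compression** If compression to order $K$ were always accurate, we could unite about $K^\gamma$ compressed vertex sets, compress the result, and repeat. Each round would multiply the information stored in $K$ generators by about $K^\gamma$. But $K$ vectors have only $2^{O(K^3)}$ combinatorial types (Goodman & Pollack, 1986; Alon, 1986), so the process fails after $O(1/\gamma)$ rounds.

**Proposition 6.** *If $K\ge K_\gamma$ and $d\ge K^{1+\gamma}$, then $E_d(K)\ge c_\gamma/\sqrt{\log K}$.*

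Propositions 2, 3 and 6 give Theorem 2.

## 6 Conclusions and Future Work

We determined the optimal order of vertex approximation for zonotopes, both in each fixed dimension and uniformly over all dimensions. The lower bounds apply to every method analyzed through (2). They concern that bound and the preservation of linear pieces, and do not bound the functional error from below.

Two questions remain. We do not know whether $\sqrt{d/K}$ is nearly optimal when $d$ is a power of $K$ with exponent below one. We also do not know whether the guarantee of Algorithm 1 can be attained in polynomial time, since its first step searches the vertex set.

## References

- N. Alon. The number of polytopes, configurations and real matroids. *Mathematika*, 1986.
- E. Amaldi, V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoret. Comput. Sci.*, 1995.
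- K. Ball, A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.
- J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- V. Charisopoulos, P. Maragos. A tropical approach to neural networks with piecewise linear activations. arXiv:1805.08749, 2018.
- K. Fotopoulos, P. Maragos, P. Misiakos. TropNNC: Structured neural network compression using tropical geometry. arXiv:2409.03945, 2024.
- J. Goodman, R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.*, 1986.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
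- J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- P. Misiakos, G. Smyrnis, G. Retsinas, P. Maragos. Neural network approximation based on Hausdorff distance of tropical zonotopes. *ICLR*, 2022.
- R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
- J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- C. Vossos, P. Maragos. TROPICS: Tropical geometry for structured neural network compression through zonotope approximation. arXiv:2612.46192, 2026.
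- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

## A Results Used in the Proofs

**Packing** (Haussler, 1995; Matoušek, 1999, Chapter 5). Suppose a family of subsets of a finite set has $O(m^d)$ traces on any $m$ points. For $0<\tau\le1$ it has a subfamily of size $O(\tau^{-d})$, called a *$\tau$-cover*, such that every member differs from some member of the subfamily on at most a fraction $\tau$ of the points.

**Partial coloring** (Lovett & Meka, 2015, with compactness). Let $\mathbf v_j\in\mathbb R^n$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le n/16$. Then some $\mathbf x\in[-1,1]^n$ has at least $n/2$ entries equal to $\pm1$ and satisfies $|\langle\mathbf x,\mathbf v_j\rangle|\le\lambda_j\|\mathbf v_j\|$ for all $j$.

**VC inequality** (Vershynin, 2018, Chapter 8). Over a class of VC dimension $V$, the expected largest difference between probability and empirical frequency in $K$ samples is $O(\sqrt{V/K})$.

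**Sign patterns** (Warren, 1968; Pollack & Roy, 1993). Any $m$ real polynomials of degree at most $k$ in $l$ variables realize at most $(Ckm)^l$ patterns in $\{-,0,+\}^m$.

**Gaussian inequalities** Let $\Gamma$ be a standard Gaussian vector. Sudakov's inequality states that an $\varepsilon$-separated set $\mathcal N$ satisfies $\varepsilon\sqrt{\log|\mathcal N|}\le C\,\mathbb E\max_{\mathbf z\in\mathcal N}\langle\mathbf z,\Gamma\rangle$ (Vershynin, 2018, Chapter 7). Šidák's inequality (1967) states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. We also use the direct computation
$$\mathbb E\,h_P(\Gamma)=\operatorname{mass}(P)/\sqrt{2\pi}.\tag{3}$$

## B Proofs for the Section "Zonotope Compression Algorithms"

### B.1 Proof of Proposition 1

*Proof.* Constants depend on $d$. Suppose $P$ has $n\ge n_0(d)$ nonzero generators. Let $I$ index the $\lceil n/2\rceil$ shortest, each of which has length at most $2/n$. The sets $\{i\in I:\langle\mathbf g_i,\mathbf u\rangle>0\}$ have $O(m^d)$ traces on $m$ points. Take $2^{-k}$-covers $\mathcal S_k$ of size $O(2^{kd})$. Let $k_0$ be maximal with $2^{k_0d}\le c_0n$, for a small constant $c_0$.

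For $j\ge1$, a *link of level $j$* is $\chi=\mathbb 1_H-\mathbb 1_{H'}$, where $H\in\mathcal S_{k_0+j}$ and $H'$ is a fixed nearest member of $\mathcal S_{k_0+j-1}$. The links of level zero are the indicators of members of $\mathcal S_{k_0}$. The indicator of each of our sets is a sum of one link per level, over finitely many levels.

For $j\ge1$ and each coordinate $l$, the vector $(\chi_ig_{il})_{i\in I}$ has norm $O(2^{-j/2}n^{-s})$. Apply partial coloring to these vectors for all $j\ge0$, with $\lambda=4\sqrt{(d+1)j}$. Include also $(\|\mathbf g_i\|)_{i\in I}$ with $\lambda=0$. The hypothesis holds for small $c_0$ and large $n_0$, because
$$1+C2^{k_0d}\sum_{j\ge0}2^{jd}e^{-(d+1)j}\le|I|/16.$$

After changing the sign of $\mathbf x$ if needed, at least $n/8$ entries equal $-1$. Replace $\mathbf g_i$ by $(1+x_i)\mathbf g_i$ for $i\in I$. The mass is unchanged, at most $7n/8$ generators remain, and the vertex map changes by at most
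$$C\sum_{j\ge1}\sqrt j\,2^{-j/2}n^{-s}=O(n^{-s}).$$
Repeat until at most $K$ generators remain. The errors sum geometrically to $O(K^{-s})$. For $K<n_0$, delete all generators. $\square$

### B.2 Proof of Proposition 2

*Proof.* For unit vectors $\theta,\mathbf e$,
$$\langle\theta,\mathbf e\rangle=\int_0^1\big(\mathbb 1[\langle\theta,\mathbf e\rangle>t]-\mathbb 1[\langle\theta,\mathbf e\rangle<-t]\big)\,dt.$$
Hence $\langle\mathbf z_\mu(\mathbf u)-\mathbf z_{\mu_K}(\mathbf u),\mathbf e\rangle\le2\sup_H|\mu(H)-\mu_K(H)|$, where $H$ ranges over intersections of two halfspaces. This class has VC dimension $O(D)$, so the VC inequality applies. $\square$

### B.3 Proof of Proposition 3

*Proof.* Sudakov's inequality and (3) give $|\mathcal N|\le e^{C/\varepsilon^2}\le\sqrt K$. Thus $\dim W\le2\sqrt K$. Let $P'$ be the projected zonotope.

Every vertex of $P'$ is the projection of a vertex of $P$. The latter is within $\varepsilon$ of $\mathcal N\subset W$, so projection moves it by at most $\varepsilon$.

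Conversely, each $\mathbf z\in\mathcal N$ is fixed by the projection. Since $\mathbf u_{\mathbf z}\in W$, it remains the unique maximizer of $\langle\cdot,\mathbf u_{\mathbf z}\rangle$ on $P'$. So $\mathcal N\subset\mathcal V_{P'}$, and $\mathcal H(P,P')\le\varepsilon$. By Proposition 2, sampling inside $W$ adds expected error $O(K^{-1/4})$. $\square$

## C Proofs for the Section "Zonotopes that Resist Compression"

### C.1 Two lemmas in fixed dimension

In C.1 and C.2, constants $c,C$ depend only on $d$. Let $\Pi:\mathbb R^{d+1}\to\mathbb R^d$ delete the bias coordinate. Put $\mathbf u(\mathbf x)=(\mathbf x,1)/\|(\mathbf x,1)\|$ and $\Omega_r=(-r,r)^d$. Let $\mathcal X=L^2(\Omega_{1/4};\mathbb R^d)$, with normalized measure. With $\sigma$ the uniform probability measure on the unit sphere of $\mathbb R^{d+1}$, define
$$\mathcal Tf(\mathbf u)=\int\theta\,\mathbb 1[\langle\theta,\mathbf u\rangle>0]f(\theta)\,d\sigma(\theta),\qquad F_f(\mathbf x)=\Pi\,\mathcal Tf(\mathbf u(\mathbf x)).$$
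By symmetry, $\mathcal T1(\mathbf u)=\nu\mathbf u$ for unit $\mathbf u$, where $0<\nu<1$.

**Lemma 1.** *For every large $n$ there are an integer $N\asymp n^d$ and a random polynomial $f$ with $\int f\,d\sigma=0$ such that, with $\rho=N^{-s}$:*

*(i) with probability at least $e^{-C_1N}$, we have $\|f\|_\infty\le2$ and $\|\mathcal Tf\|_\infty\le C_1\rho$ on the sphere;*

*(ii) for every affine subspace $A\subset\mathcal X$ of dimension at most $c_1N$ and every $t>0$,*
$$\Pr[\operatorname{dist}(F_f,A)\le t\rho]\le(C_1t)^{c_1N}.$$

*Proof.* Let $Y_1,\dots,Y_N$ be an orthonormal basis of the spherical harmonics of even degrees in $[n,2n]$. Put $f=N^{-1/2}\sum_j\Gamma_jY_j$. Note that $\rho\asymp n^{-(d+1)/2}$.

A harmonic $Y$ of even degree $k\ge2$ satisfies $\int\langle\theta,\mathbf u\rangle_+Y(\theta)\,d\sigma=\lambda_kY(\mathbf u)$, with $|\lambda_k|\asymp k^{-(d+3)/2}$ (Bourgain et al., 1989). Differentiating gives
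$$\mathcal TY(\mathbf u)=\lambda_k\big(Y(\mathbf u)\mathbf u+\nabla_SY(\mathbf u)\big),$$
where $\nabla_S$ is the spherical gradient. The spherical Laplacian has eigenvalue $-k(k+d-1)$ on $Y$, so $\|\mathcal Tf\|_2\asymp\rho\|f\|_2$. By rotation invariance, at every unit $\mathbf u$,
$$\mathbb Ef(\mathbf u)^2=1,\qquad\mathbb E\|\mathcal Tf(\mathbf u)\|^2\asymp\rho^2,\qquad\mathbb E\langle\mathcal Tf(\mathbf u),\mathbf u\rangle^2\le C\rho^2/n^2.\tag{4}$$

(i) The function $f$ and the coordinates of $\mathcal Tf$ are polynomials of degree at most $2n+1$. By Bernstein's inequality on great circles, their uniform norms are at most twice their largest absolute values on a geodesic $1/(4n+2)$-net. Choose such a net with $O(N)$ points and apply Šidák's inequality.

(ii) For $\mathbf x\in\Omega_1$, every vector satisfies $\|\mathbf y\|\le C(\|\Pi\mathbf y\|+|\langle\mathbf y,\mathbf u(\mathbf x)\rangle|)$. By (4), the linear map $\Gamma\mapsto F_f$ therefore has Hilbert–Schmidt norm at least $c\rho$. Its operator norm is at most $C\rho/\sqrt N$. So at least $2c_1N$ of its $N$ singular values exceed $c\rho/\sqrt N$, for suitable constants.

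After projecting out the direction space of $A$, at least $c_1N$ such singular values remain. The event then confines $k=\lceil c_1N\rceil$ independent standard Gaussians to a ball of radius $Ct\sqrt N$. That ball has volume at most $(Ct)^k$. Enlarging $C_1$ finishes the proof. $\square$

The second lemma uses Maurey's sampling argument at several scales, as in Ball & Pajor (1990). Entropy lower bounds for shallow networks, with logarithmic losses, appear in Siegel & Xu (2021). We avoid such a loss because $C_2$ below does not depend on $t$.

**Lemma 2.** *There is $C_2=C_2(d)$ such that the following holds for every $t>0$ and every sufficiently small $\delta>0$, depending on $d,t$. Let $\mathcal S$ be the family of subsets cut by halfspaces from a finite configuration in $\mathbb R^d$ indexed by $\Lambda$. Give $\Lambda$ the uniform probability measure. For every $N$ there are at most $e^{C_2N}$ affine subspaces of $L^2(\Lambda)$, each of dimension at most $\delta N$, such that every sum*
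$$\sum_{i\le\delta N}\alpha_i\mathbb 1_{H_i},\qquad H_i\in\mathcal S,\quad\sum_i|\alpha_i|\le1,$$
*is within $tN^{-s}$ of one of them.*

*Proof.* Packing gives covers $\mathcal S_j$ of size at most $C4^{jd}N$ and $L^2$ radius $r_j=2^{-j}N^{-1/(2d)}$. Link each member of $\mathcal S_{j+1}$ to a nearest member of $\mathcal S_j$. For any $J$, our sum decomposes as $\psi+\sum_{j\ge J}\phi_j$, with finitely many nonzero terms. Here $\psi$ lies in the span of at most $\delta N$ indicators from $\mathcal S_J$. Each $\phi_j$ lies in the absolutely convex hull of $C4^{jd}N$ fixed vectors of norm at most $r_j$.

Put $n_j=\lfloor2^{-j}N\rfloor$. If $n_j\ge1$, independent sampling shows that $\phi_j$ is within $r_j/\sqrt{n_j}$ of an average of $n_j$ terms, each zero or one of these vectors with a sign. If $n_j=0$, approximate $\phi_j$ by zero. In both cases the error is at most $2\cdot2^{-j/2}N^{-s}$.

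Counting multisets bounds the number of possible averages at level $j$ by $\exp(C(j+1)2^{-j}N)$. The product over all $j$ is at most $e^{CN}$, whatever $J$ is.

Choose $J$ with $\sum_{j\ge J}2\cdot2^{-j/2}\le t$. For small $\delta$, there are at most $(C4^{Jd}/\delta)^{\delta N}\le e^N$ possible spans for $\psi$. Translate each span by each possible sum of averages. $\square$

### C.2 Proof of Proposition 4

*Proof.* For $d=1$, take the regular $4K$-gon of mass one, whose sides have length $1/(2K)$. An approximant has at most $2K$ vertices. So two vertices of the polygon share a nearest vertex, and $E_1(K)\ge1/(4K)$.

Let $d\ge2$. Fix a small $\beta>0$, to be chosen last in terms of $d$. Put $\eta=c_2\beta$ for a small constant $c_2$. Take $\delta\le c_1/(2d)$ from Lemma 2 with $t=\eta\beta$. Let $n$ be large, take $N,\rho$ from Lemma 1, and let $M$ be a multiple of four with $1\le\beta\rho M\le2$. Put $\varepsilon=\eta/M$. The constants $C$ below do not depend on $\beta$.

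**The zonotopes.** The hyperplanes $x_k=j/M$ cut $\Omega_1$ into boxes. Let $\mathbf v(\mathbf x)$ be the center of the box containing $\mathbf x$, and let $\Lambda$ be the set of centers in $\Omega_{1/4}$. Let $G$ have generators $\frac1M(\mathbf e_k,-j/M)$, for $k\le d$ and $|j|\le M$. Counting active generators shows that, after a translation of $G$,
$$\Pi\mathbf z_G(\mathbf u(\mathbf x))=\mathbf v(\mathbf x)\qquad\text{for generic }\mathbf x\in\Omega_1.$$

Call $f$ *good* if it satisfies Lemma 1(i). Then $\mu_f=(1+f/4)\sigma$ is a probability measure with density at least $1/2$. Also $F_f$ is $C$-Lipschitz, because $|f|\le2$. By Proposition 2 there is a zonotope $Z_f$ of mass one whose vertex map is within $1/M$ of $\mathbf z_{\mu_f}(\mathbf u)=\nu\mathbf u+\mathcal Tf(\mathbf u)/4$.

Put $P_f=G+\eta Z_f$, which has mass at most $C$. Define $\mathbf p(\mathbf v)=\mathbf v+\eta\nu\Pi\mathbf u(\mathbf v)$. Since $\mathbf u(\cdot)$ is 1-Lipschitz, the points $\mathbf p(\mathbf v)$ for distinct centers are at least $1/(2M)$ apart. For generic $\mathbf x\in\Omega_1$,
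$$\big\|\Pi\mathbf z_{P_f}(\mathbf u(\mathbf x))-\mathbf p(\mathbf v(\mathbf x))-\tfrac\eta4F_f(\mathbf x)\big\|\le C\eta/M.\tag{5}$$

Suppose, for a contradiction, that every good $f$ has an approximant $\tilde P$ of order at most $\delta N$ with $\mathcal H(P_f,\tilde P)\le\varepsilon$. Merge parallel generators of $\tilde P$ and call the resulting generators $(\mathbf a_i,b_i)$. The sum $\sum_i|a_{il}|$ is the width of $\tilde P$ in direction $\mathbf e_l$, so $\sum_i\|\mathbf a_i\|\le C$. Write
$$\tilde{\mathbf a}(\mathbf x)=\Pi\mathbf z_{\tilde P}(\mathbf u(\mathbf x))=\text{const}+\sum_i\mathbf a_i\,\mathbb 1[\mathbf a_i^T\mathbf x+b_i>0].$$

**Close vertices have close directions.** Suppose $\|\mathbf z_{P_f}(\mathbf u)-\mathbf z_{\tilde P}(\tilde{\mathbf u})\|\le\varepsilon$ for generic unit vectors $\mathbf u,\tilde{\mathbf u}$. By (1),
$$\langle\mathbf z_{P_f}(\tilde{\mathbf u})-\mathbf z_{P_f}(\mathbf u),\tilde{\mathbf u}\rangle\le2\varepsilon.$$
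Every generator contributes nonnegatively to the left side. Drop those of $G$, divide by $\eta$, and use $\mu_f\ge\sigma/2$. This gives
$$\frac4M\ge\langle\mathbf z_{\mu_f}(\tilde{\mathbf u})-\mathbf z_{\mu_f}(\mathbf u),\tilde{\mathbf u}\rangle\ge\frac\nu2\langle\tilde{\mathbf u}-\mathbf u,\tilde{\mathbf u}\rangle=\frac\nu4\|\mathbf u-\tilde{\mathbf u}\|^2.\tag{6}$$

**Labels.** Let $\tilde{\mathbf x}\in\Omega_{1/2}$ be generic. By (6), for large $M$ the vertex $\mathbf z_{\tilde P}(\mathbf u(\tilde{\mathbf x}))$ is within $\varepsilon$ of $\mathbf z_{P_f}(\mathbf u(\mathbf x))$ for some $\mathbf x\in\Omega_1$. We have $\eta\|F_f\|_\infty\le2c_2C_1/M$. So for small $c_2$, (5) puts $\tilde{\mathbf a}(\tilde{\mathbf x})$ within $1/(20M)$ of a unique point $\mathbf p(\mathbf v)$. Call $\mathbf v$ the *label* of $\tilde{\mathbf x}$. Since $F_f$ is Lipschitz,
$$\big\|\tilde{\mathbf a}(\tilde{\mathbf x})-\mathbf p(\mathbf v)-\tfrac\eta4F_f(\mathbf x')\big\|\le C\eta/M\qquad\text{for all }\mathbf x'\text{ in the box of }\mathbf v.\tag{7}$$
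The other direction of the Hausdorff bound, again with (6), shows that every $\mathbf v\in\Lambda$ is the label of some point of $\Omega_{1/2}$.

Call a generator *long* if $\|\mathbf a_i\|>1/(4M)$. There are at most $CM$ long generators, and their hyperplanes cut $\Omega_{1/2}$ into convex *regions*. Crossing any other hyperplane cannot change the label, since $\frac14+\frac2{20}<\frac12$. Thus the label is constant on each region.

**Counting configurations.** Record the following data.

1. The combinatorial type of the arrangement formed by the oriented long hyperplanes and the facets of $\Omega_{1/2}$.
2. Each long $\mathbf a_i$, rounded with error at most $1/(20M)$.
3. The label of one region.

The first item is determined by the signs of the minors of a matrix with $O(M)$ rows and $d+1$ columns. The sign-pattern bound therefore gives $e^{O(M\log M)}$ possible records.

The record determines all labels. Indeed, crossing a long hyperplane at a generic point changes $\tilde{\mathbf a}$ by $\pm\mathbf a_i$, with a known sign. The old label and the rounded $\mathbf a_i$ locate the new $\mathbf p(\mathbf v')$ within $3/(20M)$, which identifies it.

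For each $\mathbf v\in\Lambda$, choose a region with label $\mathbf v$ and $d+1$ affinely independent corners of that region. These choices can be made from the record alone, by taking a new corner from each face of a complete flag. Let $\tilde{\mathbf x}_{\mathbf v}$ be the barycenter of these corners. It is interior to the region.

For a fixed record, the points $\tilde{\mathbf x}_{\mathbf v}$ are fixed rational functions, of bounded degree, in the $O(M)$ coordinates of the long generators. Adjoin the corners of the cube to these points. The orientations of all $(d+1)$-tuples are then the signs of $M^{O(1)}$ polynomials of bounded degree. These orientations determine the family
$$\mathcal S=\big\{\{\mathbf v\in\Lambda:\tilde{\mathbf x}_{\mathbf v}\in H\}:H\text{ a halfspace}\big\}.$$
By the sign-pattern bound, only $e^{O(M\log M)}$ families $\mathcal S$ occur over all $f$ and $\tilde P$. Since $M\le2N^s/\beta$ and $s<1$, this number is at most $e^N$ for large $n$.

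**The contradiction.** Translate all the $\tilde{\mathbf x}_{\mathbf v}$ by one tiny vector so that they become generic. Their labels and $\mathcal S$ are unchanged. Each coordinate of $\Psi(\mathbf v)=\tilde{\mathbf a}(\tilde{\mathbf x}_{\mathbf v})$ is a constant plus $C$ times a sum covered by Lemma 2. So $\Psi$ is within $C\eta\beta\rho$ of one of at most $e^{(dC_2+1)N}$ affine subspaces. This list does not depend on $f$, and each subspace has dimension at most $d(\delta N+1)\le c_1N$.

Regard functions on $\Lambda$ as step functions in $\mathcal X$. By (7), $F_f$ is within $C/M\le C\beta\rho$ of $4(\Psi-\mathbf p)/\eta$. Hence, for every good $f$, the function $F_f$ is within $C_3\beta\rho$ of the image of a listed subspace under this fixed affine map. Lemma 1 now gives
$$e^{-C_1N}\le e^{(dC_2+1)N}(C_1C_3\beta)^{c_1N}.$$
This is false for a small enough $\beta=\beta(d)$.

Therefore $E_d(\lfloor\delta N\rfloor)\ge\varepsilon/C\ge cN^{-s}$ for all large $n$. Since $N\asymp n^d$ and $E_d$ is nonincreasing, the bound follows for all $K$. $\square$

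### C.3 Proof of Proposition 5

*Proof.* We use variables $\mathbf v\in\mathbb R^m$, $r\in\mathbb R$ and
$$\mathbf x=(t,\mathbf y^1,\dots,\mathbf y^T)\in\mathbb R\times L_1\times\dots\times L_T\cong\mathbb R^q.$$
Put $\mathbf y=\sum_\tau\mathbf y^\tau$ and fix $0<\alpha<\min(\kappa,1)/16$. For $t>0$, call $\mathbf v$ or a block $\mathbf y^\tau$ *large* if its norm is at least $t/(T+1)$.

**Testing for one large block.** Take independent standard Gaussian vectors $\Gamma_0,\dots,\Gamma_T$ and independent uniform bits $\beta_\tau\in\{0,1\}$. Consider the random linear form
$$\xi=R\Big(\langle\Gamma_0,\mathbf v\rangle+\sum_\tau\beta_\tau\langle\Gamma_\tau,\mathbf y^\tau\rangle\Big).$$
Given the bits, it is Gaussian with variance $R^2(\|\mathbf v\|^2+\sum_\tau\beta_\tau\|\mathbf y^\tau\|^2)$. Choose $R$ so that the conditional probability of $|\xi|<t$ is at most $\alpha$ whenever a large vector contributes to this variance.

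By the VC inequality there are forms $\xi_1,\dots,\xi_J$ such that the fraction $\phi$ satisfying $|\xi_j|<t$ is within $\alpha$ of $\Pr[|\xi|<t]$, for all $(\mathbf v,\mathbf x)$. Consequently, for $t>0$:

- $\phi\le2\alpha$ if $\mathbf v$ is large;
- $\phi\le2^{-k}+2\alpha$ if $k$ blocks are large;
- $|\phi-\frac12|\le2\alpha$ if one block is large and $\mathbf v$ and all other blocks vanish.

**The score.** At generic points define $\mathbf z=\sum_i\operatorname{sgn}(\langle\mathbf w_i,\mathbf v\rangle+y_i)\mathbf w_i$. Choose $\omega_i\ge\|\mathbf w_i\|$ with $\sum_i\omega_i=1$, and put
$$F=\operatorname{sgn}t+\frac1{2J}\sum_{j,\pm}\operatorname{sgn}(t\pm\xi_j)+\frac12\sum_{i,\pm}\omega_i\operatorname{sgn}(-t\pm y_i).$$
Write this as $F=\sum_k\lambda_k\operatorname{sgn}\ell_k(\mathbf v,\mathbf x)$, with linear forms $\ell_k$ and positive weights of sum $3$. If $t<0$, then $F\le0$. If $t>0$, then $F=1+\phi-\psi$, where $\psi=\sum_{i:|y_i|<t}\omega_i$. We claim that
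$$\operatorname{dist}(\mathbf z,S)\le16\big(\tfrac32+2\alpha-F\big).\tag{8}$$

The left side is at most $2$, so we may assume $F>11/8$. Then $t>0$ and $\phi>3/8$. Thus $\mathbf v$ is not large and at most one block is large. Also $\psi<1$, so some $|y_i|\ge t$, which forces a large block $\mathbf y^\tau$. It follows that $\phi\le\frac12+2\alpha$, and hence $\psi\le\frac32+2\alpha-F$.

Whenever $|y_i|\ge t$, both $y_i^\tau$ and $\langle\mathbf w_i,\mathbf v\rangle+y_i$ have the sign of $y_i$. Perturb $\mathbf y^\tau$ slightly inside $L_\tau$ so that no coordinate vanishes. It then gives a point of $S$ within $2\psi$ of $\mathbf z$. This proves (8).

**The zonotope.** For $\eta>0$, let $P_S=\sum[-\mathbf g,\mathbf g]$. The vectors $\mathbf g$ are defined by letting $\langle\mathbf g,(\mathbf v,\eta r,\mathbf x/\eta)\rangle$ run through the forms
$$\langle\mathbf w_i,\mathbf v\rangle+y_i,\qquad\eta\lambda_k\big(r+\ell_k(\mathbf v,\mathbf x)\big),\qquad3\eta r.$$
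Their possible sign patterns do not depend on $\eta$. As $\eta\to0$, the vectors tend to $(\mathbf w_i,0,\mathbf 0)$, $(\mathbf 0,\lambda_k,\mathbf 0)$ and $(\mathbf 0,3,\mathbf 0)$. So the mass tends to a limit of at most $14$. The vertex set converges to the set of points $(\mathbf z,z_0,\mathbf 0)$, over generic $(\mathbf v,r,\mathbf x)$, where
$$z_0=3\operatorname{sgn}r+\sum_k\lambda_k\operatorname{sgn}(r+\ell_k).$$
It suffices to check (a) and (b) for this limit set with $2\alpha$ in place of $\kappa$, and then take $\eta$ small.

If $r>0$, then $z_0\ge0$ and (a) is trivial. If $r<0$, then $z_0\le F-3$, and (a) follows from (8).

For (b), take a point of $S(w,L_\tau)$, given by $\mathbf y^*\in L_\tau$. Set $\mathbf v=\mathbf 0$ and $t=1$. Let $\mathbf y^\tau$ be a large generic positive multiple of $\mathbf y^*$, let the other blocks vanish, and take $r<0$ close to zero. Then $\mathbf z$ is the given point, $\psi=0$, and $|z_0+\frac32|=|\phi-\frac12|\le2\alpha$. $\square$

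### C.4 Proof of Proposition 6

*Proof.* We may assume $\gamma\le1$, and we take $K$ large in terms of $\gamma$. Put
$$T=\lfloor K^\gamma/4\rfloor,\qquad q_0=T(K+1)\le K^{1+\gamma}/2,\qquad M=\lceil40\log K\rceil,\qquad k_*=\lceil3/\gamma\rceil.$$
Two random vectors in $\{\pm1\}^M$ have inner product exceeding $M/2$ in absolute value with probability at most $2e^{-M/8}$. By a union bound, there are $\mathbf a_1,\dots,\mathbf a_{q_0}\in\{\pm1\}^M$ such that the points $\pm\mathbf a_\tau/M$ are $M^{-1/2}$-separated.

Call a set *admissible* if it has the form in Proposition 5 with $\sum_\tau\dim L_\tau\le q_0$. Define
$$\Delta_k=400^{-k}M^{-1/2},\qquad m_k=M+k(M+1),\qquad b_k=TK(T/2)^k,\qquad\varepsilon=\Delta_{k_*}/400.$$
Suppose $15E_d(K)<\varepsilon$. We show by induction, for $k\le k_*$, that $\mathbb R^{m_k}$ contains at least $2^{b_k}$ admissible sets at pairwise Hausdorff distance at least $\Delta_k$.

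For $k=0$, take $\mathbf w_i=\mathbf e_i/M$ and $L_\tau=\mathbb R\mathbf a_\tau$. The sets $\{\pm\mathbf a_\tau/M:\tau\in A\}$, for nonempty $A\subset[q_0]$, have the required properties. Now suppose the family is given for some $k\le k_*$.

**Compression.** For each member $S$, take $P_S$ from Proposition 5 with $\kappa=\varepsilon/16$. It embeds in $\mathbb R^{d+1}$, since $m_k+2+q_0\le d+1$. By assumption it has an approximant of order at most $K$ with vertex error at most $\varepsilon$. By (1), the center of this approximant has norm at most $\varepsilon$. After centering, the error is at most $2\varepsilon$.

Project the centered approximant's vertex set onto the first $m_k+1$ coordinates, and call the result $V_S$. Splitting generators if necessary, we have $V_S=S(w,L)$ for a $K$-tuple $w$ and a subspace $L\subset\mathbb R^K$, both depending on $S$. By (1) and (3), applied to the projected zonotopes,
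$$\sum_i\|\mathbf w_i\|\le\tfrac{15}2+2\varepsilon\sqrt{\pi(m_k+1)/2}\le8.$$

The sets $V_S$ remain separated. Given $S\ne S'$, we may assume that some $\mathbf z\in S$ has $\operatorname{dist}(\mathbf z,S')\ge\Delta_k$. Put $\zeta=d_H(V_S,V_{S'})$. By (b), the point $(\mathbf z,-\frac32)$ is within $\kappa+4\varepsilon+\zeta$ of a projected vertex of $P_{S'}$. Then (a) gives
$$\Delta_k\le17(\kappa+4\varepsilon+\zeta)+16\kappa\le17\zeta+71\varepsilon.$$
Hence $\zeta\ge\Delta_k/21$.

**A common tuple.** Round all coordinates of each $w$ toward zero to multiples of $K^{-2}$. This moves $V_S$ by at most $\sqrt{m_k+1}/K=o(\Delta_k)$. The number of rounded tuples is at most
$$(16K^2+1)^{K(m_k+1)}=2^{O_\gamma(K\log^2K)}\le2^{b_k/2}.$$
So there are one tuple $w$ and a collection $\mathcal L_k$ of at least $2^{b_k/2}$ subspaces of $\mathbb R^K$ such that the sets $S(w,L)$, $L\in\mathcal L_k$, are $\Delta_k/40$-separated.

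**Union.** If $k<k_*$, form for each $(L_1,\dots,L_T)\in\mathcal L_k^T$ the set
$$\frac19\bigcup_{\tau=1}^T\Big(S(w,L_\tau)\times\{\pm\mathbf a_\tau/M\}\Big)\subset\mathbb R^{m_{k+1}}.$$
It is admissible, with vectors $(\mathbf w_i,\mathbf 0)/9$ and $(\mathbf 0,\mathbf e_j/M)/9$ and subspaces $L_\tau\times\mathbb R\mathbf a_\tau$. Different tuples give sets at distance at least $\frac19\min(\Delta_k/40,M^{-1/2})\ge\Delta_{k+1}$. There are at least $2^{Tb_k/2}=2^{b_{k+1}}$ tuples. This completes the induction.

**Counting.** The subspaces in $\mathcal L_{k_*}$ have pairwise different sets of sign vectors, and
$$\log_2|\mathcal L_{k_*}|\ge b_{k_*}/2=\Omega_\gamma(K^4).$$
On the other hand, every subspace of $\mathbb R^K$ is the column space of a $K\times K$ matrix. The signs of the minors of that matrix determine its oriented matroid, and hence the sign vectors of the subspace. There are at most $4^K$ minors, of degree at most $K$ in $K^2$ variables. The sign-pattern bound therefore allows only $2^{O(K^3)}$ sets of sign vectors.

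This is a contradiction for large $K$. Hence $E_d(K)\ge\varepsilon/15\ge c_\gamma/\sqrt{\log K}$. $\square$
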